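# Simple Problems Revisited

Claude

*Autonomous unpublished manuscript*

### A Short Proof of the Gluing Theorem for Pareto Sets and Pareto Fronts

## Abstract

A multi-objective problem is *simple* if each subproblem has a Pareto set that is a topological simplex of the expected dimension and is embedded by its objectives. Hamada's gluing theorem states that these Pareto sets, and their images, fit together as the faces of a simplex do. We give a short proof under the original hypotheses. We delete one point from all the Pareto sets and apply the Knaster–Kuratowski–Mazurkiewicz lemma twice: once to place the point in an open face, and once to show that this face is unique. The proof is given in full from Brouwer's fixed point theorem and invariance of domain.

**Keywords:** multi-objective optimization, simple problem, stratification, KKM lemma

## 1 Introduction

### 1.1 Motivation

Many methods approximate a Pareto set by first optimizing a few objectives at a time and then filling in the region between the solutions found. They rely on the Pareto sets of the subproblems forming the boundary of the whole Pareto set.

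Hamada [2, Theorem 3.18] established this picture for simple problems. His hypotheses involve neither convexity nor smoothness, and they constrain each subproblem separately. This paper gives a direct explanation of why they force the subproblems to fit together.

### 1.2 Related Studies

Three lines of work bear on the theorem and on our proof.

#### 1.2.1 Contractibility

Peleg [12] proved the contractibility of the efficient set of a closed convex set. In fixed point theory, Horvath [7] showed that an increasing family of contractible sets can replace the faces of the simplex in the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [8]. His version is our main tool.

#### 1.2.2 Decomposition

For convex problems, Lowe et al. [11] expressed the weak Pareto set through the Pareto sets of subproblems. Popovici [13] studied this property under the name Pareto reducibility. Ward [14] related the boundary of the Pareto set of a convex problem to subproblems, and Gebken et al. [1] studied the corresponding question for Pareto critical sets.

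#### 1.2.3 Stratification

Lovison and Pecci [10] studied stratifications of Pareto sets of smooth maps. Kobayashi et al. [9] built the face structure into their definition of a simplicial problem. Hamada et al. [4] verified it for smooth strongly convex problems under a rank condition. For simple problems, Hamada and Goto [3] quote the gluing theorem, and the only earlier proof we know of is the one in [2].

### 1.3 Our Approach

The proof in [2] assembles the faces into a sphere and compares that sphere with the boundary of the Pareto set. We instead consider one solution $x$ at a time.

Deleting $x$ from the Pareto set of a subproblem leaves a contractible set, unless $x$ is an interior point. Every remaining point is strictly better than $x$ in some objective of that subproblem. These are the hypotheses of Horvath's lemma. Hence, if $x$ lies in no open face, the lemma produces a solution dominating $x$. If $x$ lies in two open faces, it does so again once two objectives have been merged.

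### 1.4 Contribution

We prove both formulas of the gluing theorem, for any number of objectives, using three short auxiliary statements. No result of [2] is assumed.

Two ingredients are borrowed and reproved. Lemma 3.3 condenses the projection argument of [2], and Lemma 3.4 is Horvath's KKM lemma. To our knowledge, the use of punctured Pareto sets and the merging argument are new.

### 1.5 Contents

Section 2 fixes notation and states the two classical theorems we use. Section 3 contains the proof. Section 4 compares it with the original, and Section 5 concludes.

## 2 Preliminaries

Let $X\subseteq\mathbb R^n$ be any set, and let $f_1,\dots,f_m$ be real functions to be minimized over $X$. As in [2], the *problem* is the set $f=\{f_1,\dots,f_m\}$, and a *subproblem* is a subset $g\subseteq f$. We identify $g$ with its set of indices, and we also write $g$ for the map $(f_i)_{i\in g}$. The symbol $\subset$ denotes proper inclusion.

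For $x,y\in X$, we say that $y$ *$g$-dominates* $x$ if $f_i(y)\le f_i(x)$ for all $i\in g$, with at least one strict inequality. For $g\ne\emptyset$, the *Pareto set* $X^*(g)$ consists of the points of $X$ that are not $g$-dominated. By convention, $X^*(\emptyset)=\emptyset$. The image of $X^*(g)$ under $f$ is written $fX^*(g)$.

Let $\Delta^{k-1}=\{t\in[0,1]^k\mid\sum_i t_i=1\}$, with $\Delta^{-1}=\emptyset$, and let $\approx$ mean "is homeomorphic to". For a space homeomorphic to a simplex, $\operatorname{Int}$ and $\partial$ denote its interior and boundary as a manifold. Homeomorphisms preserve both. A one-point space is its own interior. Contractible spaces are nonempty.

We use two theorems of Brouwer.

- **Fixed point theorem** [5, Corollary 2.15]. Every continuous map from a nonempty simplex to itself has a fixed point.
- **Invariance of domain** [5, Theorem 2B.3]. Every continuous injection $\mathbb R^d\to\mathbb R^d$ has open image.

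## 3 Simple Problem

Section 3.1 recalls the definition. Section 3.2 places the Pareto sets of proper subproblems in the boundary, and Section 3.3 proves the gluing theorem. Section 3.4 records a by-product.

### 3.1 Definition

**Definition 3.1** ([2, Definition 3.1]). The problem $f$ is *simple* if the following hold for each $g\subseteq f$:

- **(S1)** $X^*(g)\approx\Delta^{|g|-1}$;
- **(S2)** the map $g\colon X^*(g)\to\mathbb R^{|g|}$ is a topological embedding.

Nothing further is assumed. In particular, $X$ need not be closed, and the objectives need not be continuous outside the Pareto set.

### 3.2 Inclusion Properties

We begin with a consequence of the injectivity in (S2).

**Proposition 3.2.** *Let $f$ be simple and $h\subseteq g\subseteq f$.*

1. *If $y\in X^*(h)$ and $x\in X\setminus\{y\}$, then $f_i(y)<f_i(x)$ for some $i\in h$.*
2. *$X^*(h)\subseteq X^*(g)$.*

*Proof.* (1) Suppose that $f_i(x)\le f_i(y)$ for all $i\in h$. Since $y$ is not $h$-dominated, $h(x)=h(y)$. Then $x\in X^*(h)$ as well, and (S2) gives $x=y$, a contradiction.

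(2) By (1), no point $g$-dominates a point of $X^*(h)$. ∎

The next lemma uses Hamada's idea of forgetting one objective [2, Lemmas 3.9, 3.10 and 3.14].

**Lemma 3.3.** *If $f$ is simple and $h\subset g\subseteq f$, then $X^*(h)\cap\operatorname{Int}X^*(g)=\emptyset$.*

*Proof.* We may assume $h\neq\emptyset$, so that $d=|g|-1\ge1$. Choose $j\in g\setminus h$, and consider the continuous map
$$p=(f_i)_{i\in g\setminus\{j\}}\colon X^*(g)\to\mathbb R^d.$$
It is injective: if $p(x)=p(y)$ with $x\ne y$, Proposition 3.2(1) gives both $f_j(x)<f_j(y)$ and $f_j(y)<f_j(x)$. Since $\operatorname{Int}X^*(g)\approx\mathbb R^d$, invariance of domain shows that $p(\operatorname{Int}X^*(g))$ is open.

Thus, for each $x\in\operatorname{Int}X^*(g)$, there are $y$ and $\varepsilon>0$ with $p(y)=p(x)-(\varepsilon,\dots,\varepsilon)$. This $y$ $h$-dominates $x$, so $x\notin X^*(h)$. ∎

### 3.3 Gluing Properties

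We state Horvath's form of the KKM lemma in terms of functions. We include a proof along the standard lines: map a simplex into the given sets, then apply the fixed point theorem.

**Lemma 3.4** (after [7, 8]). *Let $S$ be a nonempty finite set. For $\emptyset\ne A\subseteq S$, let $C_A\subseteq\mathbb R^n$ be contractible, with $C_A\subseteq C_B$ whenever $A\subseteq B$. Let $u_i\colon C_S\to\mathbb R$ $(i\in S)$ be continuous functions such that*
$$\max_{i\in A}u_i>0\quad\text{on }C_A\qquad(\emptyset\ne A\subseteq S).$$
*Then some $y\in C_S$ satisfies $u_i(y)>0$ for all $i\in S$.*

*Proof.* Let $\Delta_S$ be the standard simplex in $\mathbb R^S$, and let $\Delta_A$ be its face spanned by $A$. We construct a continuous map $\phi\colon\Delta_S\to C_S$ with $\phi(\Delta_A)\subseteq C_A$, taking the faces in order of dimension. Send the vertex $i$ to any point of $C_{\{i\}}$. Once $\phi$ is defined on $\partial\Delta_A$, its values there lie in $C_A$, and it extends to a map $\Delta_A\to C_A$ because $C_A$ is contractible.

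For $t\in\Delta_S$, put
$$v_i(t)=u_i(\phi(t)),\qquad \mu(t)=\max_{i\in S}t_iv_i(t),\qquad c_i(t)=\max\{0,\ \mu(t)-v_i(t)\}.$$
The hypothesis for $A=\{i\mid t_i>0\}$ gives $\mu(t)>0$. So if all the $c_i$ vanish at some $t$, we can take $y=\phi(t)$.

Otherwise $t\mapsto c(t)/\sum_ic_i(t)$ is a continuous self-map of $\Delta_S$, and it has a fixed point $t$. Choose $j$ with $t_jv_j(t)=\mu(t)$. Then $0<t_j\le1$, so $v_j(t)\ge\mu(t)$ and $c_j(t)=0$. Since $t$ is fixed, $t_j=0$, a contradiction. ∎

We can now prove the gluing theorem.

**Theorem 3.5** ([2, Theorem 3.18]). *Let $f$ be simple. Then every $g\subseteq f$ satisfies*
$$\partial X^*(g)=\bigsqcup_{h\subset g}\operatorname{Int}X^*(h),\tag{1}$$
$$\partial fX^*(g)=\bigsqcup_{h\subset g}\operatorname{Int}fX^*(h).\tag{2}$$

*Proof.* For $g=\emptyset$, all these sets are empty. Let $g\neq\emptyset$ and fix $x\in X^*(g)$. Call $h\subseteq g$ a *carrier* if $x\in\operatorname{Int}X^*(h)$. We show that there is exactly one carrier.

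For $\emptyset\ne A\subseteq g$ and $i\in g$, put
$$Q(A)=X^*(A)\setminus\{x\},\qquad u_i(y)=f_i(x)-f_i(y).$$
The $u_i$ are continuous on $X^*(g)$ by (S2). By Proposition 3.2, the sets $Q(A)$ increase with $A$, and
$$\max_{i\in A}u_i>0\quad\text{on }Q(A).\tag{3}$$
Moreover,
$$Q(A)\text{ is contractible if }A\text{ is not a carrier.}\tag{4}$$
Indeed, by (S1), $Q(A)$ is then homeomorphic to a simplex or to a simplex minus one boundary point. Both are star-shaped about the barycenter.

**(a) There is a carrier.** Otherwise, by (3) and (4), Lemma 3.4 applies with $S=g$ and $C_A=Q(A)$. It gives a point $y$ with $f_i(y)<f_i(x)$ for all $i\in g$, contradicting $x\in X^*(g)$.

**(b) There is only one.** Otherwise choose distinct carriers $h,h'$ with $|h\cup h'|$ as small as possible. By Lemma 3.3, no carrier properly contains another, so there are $a\in h\setminus h'$ and $b\in h'\setminus h$. Let
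$$S=(h\cup h')\setminus\{b\}.$$
Then $h\subseteq S$. By the minimality of $|h\cup h'|$, no other carrier is contained in $S$. For $\emptyset\ne A\subseteq S$, define
$$A^+=\begin{cases}A\cup\{b\}&\text{if }A\supseteq h,\\ A&\text{otherwise.}\end{cases}$$
The set $A^+$ is never a carrier: in the first case it properly contains $h$, and in the second it is a subset of $S$ other than $h$. Hence the sets $C_A=Q(A^+)$ are contractible by (4). They increase with $A$ because $A^+$ does.

Now merge the objectives $a$ and $b$ by setting
$$\tilde u_a=\max\{u_a,u_b\},\qquad \tilde u_i=u_i\quad(i\in S\setminus\{a\}).$$
Since $b\in A^+$ implies $a\in A$, (3) gives
$$\max_{i\in A}\tilde u_i\ \ge\ \max_{i\in A^+}u_i\ >\ 0\quad\text{on }C_A.$$
By Lemma 3.4, some $y$ has $\tilde u_i(y)>0$ for all $i\in S$. That is, $f_i(y)<f_i(x)$ holds for every $i\in(h\cup h')\setminus\{a,b\}$, and also for $i=a$ or for $i=b$. In the first case $y$ $h$-dominates $x$, because $b\notin h$. In the second case $y$ $h'$-dominates $x$, because $a\notin h'$. Both contradict $x\in X^*(h)\cap X^*(h')$.

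Together with Proposition 3.2(2), steps (a) and (b) give
$$X^*(g)=\bigsqcup_{h\subseteq g}\operatorname{Int}X^*(h).$$
Removing the term $h=g$ yields (1).

Finally, $f$ embeds $X^*(f)$, which contains every $X^*(h)$. It therefore preserves the interiors, boundaries and disjoint union in (1). Applying $f$ to (1) yields (2). ∎

**Example 3.6.** To see step (b) in a small case, suppose that $x$ is interior to both arcs $X^*(f_1,f_2)$ and $X^*(f_1,f_3)$. It is then a boundary point of the disk $X^*(f_1,f_2,f_3)$, so the disk minus $x$ is connected. The punctured disk is covered by the nonempty open sets $\{u_1>0\}$ and $\{\max(u_2,u_3)>0\}$, which must therefore meet. A common point dominates $x$ in $\{f_1,f_2\}$ or in $\{f_1,f_3\}$, which is impossible.

### 3.4 Relation to Scalarization

The application to scalarization in [2] also uses the equality of the weak Pareto set and the Pareto set. That equality is an input to the original proof, whereas here it is a by-product. For $g\neq\emptyset$, let $X^{\mathrm w}(g)$ be the set of $x\in X$ for which no $y\in X$ satisfies $f_i(y)<f_i(x)$ for all $i\in g$.

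**Corollary 3.7** ([2, Proposition 3.4]). *If $f$ is simple and $\emptyset\ne g\subseteq f$, then $X^{\mathrm w}(g)=X^*(g)$.*

*Proof.* Statements (3) and (4) hold for every $x\in X$, and the contradiction in step (a) needs only $x\in X^{\mathrm w}(g)$. So each such $x$ has a carrier $h\subseteq g$, and $x\in X^*(h)\subseteq X^*(g)$. The reverse inclusion holds by definition. ∎

In particular, for positive weights $w_i$ and any reference point $z$, every minimizer of $\max_{i\in g}w_i(f_i(x)-z_i)$ over $X$ lies in the face $X^*(g)$.

## 4 Comparison with the Original Proof

The proof in [2] rests on twelve preliminary statements, some of them routine: Propositions 3.2 and 3.4–3.7, Lemmas 3.9, 3.10, 3.14, 3.15 and 3.17, and Corollaries 3.12 and 3.13. It then has three stages. A local dimension argument separates the open faces, their union is identified with a sphere, and the non-embeddability of $S^d$ in $\mathbb R^d$ shows that this sphere fills the boundary.

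The two proofs share the projection argument. In both it depends on invariance of domain, which is implicit in Lemmas 3.9 and 3.10 of [2]. Our proof replaces the three later stages by two applications of one lemma. It needs no homeomorphism with a sphere, no non-embedding theorem, and no preliminary study of weak Pareto sets.

It also avoids three steps of [2] that need further argument as written.

1. The proof of Proposition 3.4 passes from "for every $y$ there is an $i$ with $f_i(x)\le f_i(y)$" to "$x$ minimizes some $f_i$". This exchanges the quantifiers. Corollary 3.7 above confirms the statement itself.

2. The disjointness part of Theorem 3.18 infers that a point $z\notin fX^*(h)$ is $h$-dominated by a particular nearby point $y\in\operatorname{Int}fX^*(h)$. Nearness does not imply this. For $f_i(x)=\|x-e_i\|$ on $\mathbb R^3$ and $h=\{f_1,f_2\}$, the triangle $[e_1,e_2,e_3]$ has interior points arbitrarily near the midpoint of $[e_1,e_2]$ whose $f_1$-value is smaller than at the midpoint. Step (b) above proves the disjointness.

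3. The covering part of Theorem 3.18 asserts that the union of the proper faces is homeomorphic to the boundary of a simplex. The usual justification is an induction on the number of objectives, in which compatible homeomorphisms are extended over the faces. Step (a) needs only a continuous map, and it does not depend on disjointness.

## 5 Conclusions

The gluing theorem amounts to the statement that each Pareto solution of a simple problem is interior to the Pareto set of exactly one subproblem. We obtained both existence and uniqueness by applying the KKM lemma to the Pareto sets with that solution deleted.

Condition (S1) enters the argument only through Lemma 3.3 and the contractibility statement (4). It would be interesting to find other problem classes with these two properties, for instance within the generalized convexity of [6, 7].
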